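# Logarithmic-Time Threshold Saturation from a Bounded Region and Its Obstructions in Group-Coupled Codes over the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasai proved that a bounded shortened region starts decoding in spatially coupled codes on $\mathbb Z^d$. We study how far this extends when the positions form a finitely generated group. All results concern density evolution over the binary erasure channel (BEC) with finitely supported offsets. On twisted three-dimensional tori with $V$ positions, fixed offsets and a fixed shortened set decode in $O(\log V)$ iterations. This holds for regular LDPC codes with $d_c>d_v\ge3$ below the potential threshold, and for Kasai's MacKay–Neal (MN) ensembles below capacity. Whenever uncoupled decoding fails, this order is optimal, and the $d$-dimensional torus needs order $V^{1/d}$. For the regular codes we also prove converses valid for all offsets and all finite shortened sets. A finitely generated linear or metabelian group admits threshold saturation from a bounded region if and only if it is virtually polycyclic. On wrapped butterflies, which also have logarithmic diameter, every fixed region fails at a constant distance below the potential threshold. The construction slides a compact barrier through a Lie group, and the main obstruction is that a slow decoding front cannot branch. The constants are not evaluated numerically.

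## 1. Introduction

Spatial coupling raises the iterative decoding threshold of an LDPC ensemble to its potential threshold [2, 3]. Ohashi, Kasai and Takeuchi proposed starting this process from a shortened hypercube in a multidimensional torus [4]. Kasai recently proved that a hypercube of bounded size suffices in every fixed dimension [1]. His decoder uses order $V^{1/d}$ iterations on $V$ positions, and his proof depends on large spheres being almost flat.

Two questions follow. How fast can a bounded region decode a homogeneous coupled code? Which homogeneous geometries allow a bounded region to reach the potential threshold at all? The questions pull in opposite directions. Logarithmic time requires the decoded region to grow exponentially, while saturation requires its boundary to be small compared with its volume. We show that both requirements can be met. We also show that the existence of sets with small boundary is not enough, and we identify the exact condition for linear and metabelian groups.

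### 1.1 Main results

Let $\Gamma$ be a finitely generated group with identity $e$ and word length $|g|$. An *offset distribution* is a finitely supported probability measure $\mu$ on $\Gamma$. An edge from a variable at position $g$ reaches a check at position $gs$ with probability $\mu(s)$. The variables in a finite set $S\subset\Gamma$ are shortened. On a quotient of $\Gamma$ we use the images of $\mu$ and $S$. The pair $(\mu,S)$ *decodes* a group if density evolution (Definition 2.2) tends to zero at every position. The setting of [1] is $\Gamma=\mathbb Z^d$ with $\mu$ uniform on a cube.

Regular ensembles always have $d_c>d_v\ge3$, and $\epsilon_{\rm pot}$ is their potential threshold. MN ensembles have degrees $(\ell,r,r')$ with $\ell>r\ge2$ and $r'\ge2$. An erasure probability is *admissible* if $0<\epsilon<\epsilon_{\rm pot}$ in the regular case, or $0<\epsilon<1-r/\ell$ in the MN case.

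Put $B=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and $\lambda=(3+\sqrt5)/2$. Let $\Gamma_{\rm Sol}=\mathbb Z^2\rtimes\mathbb Z$ have the product $(x,k)(x',k')=(x+B^kx',k+k')$. Its quotients
$$\mathcal T_n=\bigl(\mathbb Z^2/(B^n-I)\mathbb Z^2\bigr)\rtimes\mathbb Z/n\mathbb Z$$
are the *twisted tori*. They have $V=n(\lambda^n+\lambda^{-n}-2)$ positions.

**Theorem 1.1 (Logarithmic decoding on twisted tori).** *Fix a regular or MN ensemble and an admissible $\epsilon$. There are a symmetric offset distribution with rational weights on $\Gamma_{\rm Sol}$, a finite set $S$, and a constant $C$ with the following property. For all $n$ and all $0<\zeta\le1/2$, every message erasure probability on $\mathcal T_n$ is at most $\zeta$ after $C\log(V/\zeta)$ iterations.*

If uncoupled decoding fails, no group coupling with boundedly many offsets and shortened positions improves the order $\log V$ (Remark 4.3).

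The other three theorems concern a fixed regular ensemble. Their offset distributions need not be symmetric, and their range is unrestricted.

**Theorem 1.2 (An obstruction for all offsets).** *There is $c=c(d_v,d_c)>0$ with the following property. Suppose a subgroup of finite index $\nu$ in $\Gamma$ maps onto $\mathbb Z$ with a kernel that is not finitely generated. Then no pair $(\mu,S)$ decodes $\Gamma$ at any $\epsilon>\epsilon_{\rm pot}-c/\nu$.*

With $\nu=1$ this covers nonabelian free groups. It also covers amenable groups such as the Baumslag–Solitar group $\mathbb Z[1/2]\rtimes\mathbb Z$ and the lamplighter group $\Gamma_{\rm L}=(\bigoplus_{\mathbb Z}\mathbb F_2)\rtimes\mathbb Z$.

A group is *virtually polycyclic* if a subgroup of finite index has a finite subnormal series with cyclic factors. Examples are $\mathbb Z^d$ and $\Gamma_{\rm Sol}$.

**Theorem 1.3 (Classification for linear and metabelian groups).** *Let $\Gamma$ be finitely generated, and either linear over some field or metabelian. The following are equivalent.*

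1. *For every $\epsilon<\epsilon_{\rm pot}$, some pair $(\mu,S)$ decodes $\Gamma$.*
2. *$\Gamma$ is virtually polycyclic.*

Failure on an infinite group does not by itself exclude decoding on its finite quotients, where a front can wrap around. We exclude this for the *wrapped butterflies* $\mathcal B_n=\mathbb F_2^{\,n}\rtimes\mathbb Z/n\mathbb Z$, in which $\mathbb Z/n\mathbb Z$ rotates the coordinates. These quotients of $\Gamma_{\rm L}$ have logarithmic diameter, like the twisted tori.

**Theorem 1.4 (Failure on wrapped butterflies).** *There is $c'=c'(d_v,d_c)>0$ such that, for every $\epsilon>\epsilon_{\rm pot}-c'$, every pair $(\mu,S)$ on $\Gamma_{\rm L}$ decodes only finitely many $\mathcal B_n$.*

### 1.2 An outline of the proofs

Steps 1 and 2 apply to both code families. Steps 3–5 apply to regular codes.

**1. A compact barrier.** A virtually polycyclic group is a lattice in an amenable Lie group. On that Lie group, a potential comparison gives a profile that is small at one point, maximal outside a compact set, and stable under a slightly worsened update. The margin does not depend on the averaging kernel (compact barrier; Proposition 3.2).

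**2. Sliding.** Half of the margin pays for discretization. The other half moves the barrier by a small group element at each iteration. The barrier therefore reaches $g$ in $O(|g|)$ iterations (Section 4).

**3. Slow fronts.** Near $\epsilon_{\rm pot}$, advancing a one-dimensional front releases little potential. Consequently, no single position can be far from equilibrium (slow fronts; Lemma 5.2).

**4. No branching.** Under the hypothesis of Theorem 1.2, a front that decodes everything must eventually split. Its first splitting would contradict Step 3 (no branching; Proposition 5.3).

**5. Classification.** A valuation supplies the hypothesis of Theorem 1.2 in the solvable cases. For the remaining linear groups, and for butterflies, isoperimetry concentrates the offsets on one coset of a subgroup of large index (Section 6).

### 1.3 Relation to previous work

The closest result is Kasai's theorem for $\mathbb Z^d$ [1]. We use his abstract hypotheses and his verification of them for both code families. Our contributions are the extension to virtually polycyclic groups, the optimal iteration order, and the converses. The coupled potential and its shift identity come from [3], with an exact continuum form in [1, Lemma 3.1]. Connected chains [5] and exponentially varying section sizes [6] also reduce iteration counts, by giving up homogeneity. Here all positions have the same size and the same offsets.

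Spreading from a finite set has been studied for binary threshold rules. Morris obtained a nearly optimal contagion threshold under subexponential growth and a uniformity condition [7], whereas $\Gamma_{\rm Sol}$ has exponential growth. Balogh, Peres and Pete used the perimeter method on nonamenable graphs and discussed the standard lamplighter graphs [8]. Lemma 6.1 adapts that method. The additional difficulty in Theorem 1.2 is that the group may be amenable and the offsets are arbitrary.

Several ideas have continuum antecedents. Step 2 is a quantitative version of the sliding method [9]. The equality of the Cheeger constant with twice the critical mean curvature in noncompact simply connected homogeneous three-manifolds [10] is a geometric analogue of Steps 1 and 2. Bistable fronts can be blocked by a widening channel [11], and the comparison in Lemma 5.2 parallels one-sided minimization in mean-convex flow [12]. The group-theoretic reductions are standard arguments from [13, 14, 15], included for completeness. Breuillard's uniform Tits alternative [16] is used only for linear groups that are not virtually solvable.

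## 2. Preliminaries and a common sufficient condition

We first state hypotheses covering both code families. Vector inequalities and minima are componentwise.

**Definition 2.1 (Potential and contraction assumptions).** Let $b\in(0,1]^m$. Let $Q:[0,b]\to[0,1]^m$ and $f:[0,1]^m\to[0,b]$ be order-preserving $C^1$ maps vanishing at $0$, where $f_i$ depends only on the $i$th coordinate. Put $T=f\circ Q$. Suppose that $\nabla G=DQ$ and $\nabla F=Df$ for a positive diagonal matrix $D$, with $G(0)=F(0)=0$. Define
$$U(x)=Q(x)^{\mathsf T}Dx-G(x)-F(Q(x)).\tag{1}$$
We require $U>0$ at every nonzero fixed point of $T$. We also require that, for some $0<\alpha\le b$ and $0<\theta<1$,
$$T(a\alpha)\le\theta a\alpha\qquad(0\le a\le1).\tag{2}$$

These are the assumptions of [1, Definition 2.2], with the added condition that $f$ acts coordinatewise. For regular codes, put $p=d_v-1$ and $q=d_c-1$. Then
$$Q(x)=1-(1-x)^q,\qquad f(y)=\epsilon y^p,\qquad b=\epsilon,\qquad D=1,$$
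and $\epsilon_{\rm pot}$ is the largest $\epsilon$ with $U\ge0$ on $[0,1]$. For MN codes, $b=(1,\epsilon)$, $D=\operatorname{diag}(r,r')$, $f(y)=(y_1^{\ell-1},\epsilon y_2^{r'-1})$, and
$$Q(x)=\bigl(1-(1-x_1)^{r-1}(1-x_2)^{r'},\ 1-(1-x_1)^r(1-x_2)^{r'-1}\bigr).$$
Both families satisfy Definition 2.1 at every admissible $\epsilon$ [1, Sections 5 and 6.1–6.4].

**Definition 2.2 (Density evolution on a group).** With $\check\mu(s)=\mu(s^{-1})$, set
$$A_\mu u(g)=\sum_s\mu(s)u(gs),\qquad \mathcal F_\mu u=f\bigl(A_\mu Q(A_{\check\mu}u)\bigr).$$
The operator $\mathcal F_{\mu,S}$ applies $\mathcal F_\mu$ and then sets the values on $S$ to zero. Density evolution is $u_{t+1}=\mathcal F_{\mu,S}u_t$, where $u_0=0$ on $S$ and $u_0=b$ elsewhere.

The operator $\mathcal F_\mu$ preserves order and commutes with left translations. Density evolution on a quotient lifts to density evolution on $\Gamma$ with a larger shortened set, so the lift is at most $u_t$.

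**Theorem 2.3 (Transfer to virtually polycyclic groups).** *Assume Definition 2.1 and let $\Gamma$ be virtually polycyclic. There are a symmetric offset distribution with rational weights, a finite $S$, and a constant $C$ such that*
$$u_t(g)\le\theta^j\alpha\qquad\text{for all }g\in\Gamma,\ j\ge1,\ t\ge C(|g|+j).$$

Sections 3 and 4 prove this theorem.

## 3. A potential comparison and a compact barrier

This section carries out Step 1. We fix the margin first, from the uncoupled recursion alone, and then construct a barrier for an arbitrary kernel.

### 3.1 A margin independent of the geometry

For $\eta>0$ put
$$\tilde f=\min\{b,\ f+\eta\mathbf 1\},\qquad \tilde F(y)=\sum_iD_{ii}\int_0^{y_i}\tilde f_i(a)\,da .$$
Let $\tilde U$ be the potential (1) with $\tilde F$ in place of $F$.

**Lemma 3.1 (Margin).** *For some $\eta>0$, every fixed point $x$ of $\tilde f\circ Q$ with $\tilde U(x)\le0$ satisfies $x\le\alpha/2$.*

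*Proof.* Otherwise, take counterexamples with $\eta\to0$ and pass to a convergent subsequence. Since $\tilde f\to f$ and $\tilde U\to U$ uniformly, the limit is a nonzero fixed point of $T$ with $U\le0$. This contradicts Definition 2.1. ∎

Fix this $\eta$ through Section 4.

### 3.2 Construction of the barrier

Let $\mathbb L$ be a unimodular Lie group with finitely many components and Haar measure $\operatorname{vol}$. Assume the Følner condition: for every compact $K\ni e$ and every $\delta>0$, some compact $\Phi$ satisfies
$$\operatorname{vol}(\Phi K)<(1+\delta)\operatorname{vol}(\Phi).\tag{3}$$
Let $\omega$ be a continuous, compactly supported probability density with $\omega(s^{-1})=\omega(s)$. Write
$$Au(x)=\int u(xs)\,\omega(s)\,ds,\qquad \mathcal F_\omega u=f(AQ(Au)).$$
Symmetry and unimodularity make $A$ self-adjoint.

**Proposition 3.2 (Compact barrier).** *There is a measurable $\psi:\mathbb L\to[0,b]$, equal to $b$ outside a compact set, such that*
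$$\psi(e)\le\alpha,\qquad \psi\ge\min\{b,\ \mathcal F_\omega\psi+\eta\mathbf 1\}.\tag{4}$$

*Proof.* For compact $\Omega$, let $f_x=\tilde f$ if $x\in\Omega$ and $f_x\equiv b$ otherwise. Let $F_x$ be the corresponding primitive, either $\tilde F(y)$ or $b^{\mathsf T}Dy$. Start from $w_0=0$ on $\Omega$ and $w_0=b$ elsewhere, and iterate
$$w_{k+1}(x)=f_x\bigl(AQ(Aw_k)(x)\bigr).$$
The sequence increases to a fixed point $\psi_\Omega$, which satisfies the second inequality in (4). It remains to show that $\psi_\Omega(e)\le\alpha$ for some $\Omega$.

The profile $\psi_\Omega$ decreases when $\Omega$ grows, and $\psi_{g\Omega}(gx)=\psi_\Omega(x)$. Hence $\inf_\Omega\psi_\Omega$ is a constant vector $x_\infty$. Choose increasing compact sets $\Omega_j\ni e$ whose interiors cover $\mathbb L$. Then $\psi_{\Omega_j}\downarrow x_\infty$ pointwise, and dominated convergence gives $x_\infty=\tilde f(Q(x_\infty))$. Put $x_j=\psi_{\Omega_j}(e)$. We claim that $\tilde U(x_\infty)\le0$.

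Let $K\ni e$ be compact and symmetric and contain the support of $\omega$. For a profile $w$ equal to $b$ off $\Omega$, put $z=Aw$, $y=Q(z)$, and
$$\mathcal E(w)=\int_{\Omega K^2}\bigl[y^{\mathsf T}Dz-G(z)-F_x(Ay)\bigr]dx .$$
Along the segment from $w_k$ to $w_{k+1}$, the derivatives $\dot y\ge0$ and $A\dot y$ vanish outside $\Omega K^2$. The primitive relations and self-adjointness give
$$\dot{\mathcal E}=\int\dot y^{\mathsf T}D\,\bigl[z-A\bigl(f_\cdot(Ay)\bigr)\bigr]dx .$$
On this segment, $z\le Aw_{k+1}=A\bigl(f_\cdot(AQ(Aw_k))\bigr)\le A\bigl(f_\cdot(Ay)\bigr)$. Thus $\dot{\mathcal E}\le0$, and $\mathcal E(\psi_\Omega)\le\mathcal E(w_0)$.

Fix $j$ and $\delta$. Choose $\Phi$ by (3) for the compact set $K^2\Omega_jK^2$, and take $\Omega=\Phi K^2\Omega_j$. Every $x\in\Phi K^2$ has $x\Omega_j\subset\Omega$, so $x_\infty\le\psi_\Omega(x)\le x_j$. On $\Phi$, the integrand of $\mathcal E(\psi_\Omega)$ is therefore $\tilde U(x_\infty)+O(\|x_j-x_\infty\|)$, while that of $\mathcal E(w_0)$ is zero. The rest of $\Omega K^2$ has volume at most $\delta\operatorname{vol}(\Phi)$, and the integrands are uniformly bounded. Dividing by $\operatorname{vol}(\Phi)$ gives
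$$\tilde U(x_\infty)\le O(\delta+\|x_j-x_\infty\|).$$
Letting $\delta\to0$ and $j\to\infty$ proves the claim. Lemma 3.1 (margin) gives $x_\infty\le\alpha/2$, so $\psi=\psi_{\Omega_j}$ works for large $j$. ∎

## 4. From a sliding barrier to logarithmic decoding

Step 2 transfers the barrier to the discrete group and moves it. No flatness of large balls is needed.

### 4.1 The Lie group and discrete averaging

The first lemma is the standard syndetic hull construction; compare [13, 14].

**Lemma 4.1 (Lie envelope).** *A virtually polycyclic group $\Gamma$ is a discrete cocompact subgroup of a Lie group $\mathbb L$ with finitely many components and solvable identity component $\mathbb L^0$.*

*Proof.* By the Auslander–Swan theorem [17, Chapter 5], we may assume $\Gamma\le GL_k(\mathbb Z)$. Its Zariski closure in $GL_k(\mathbb R)$ has finitely many components and a solvable identity component $H$. The group $\Gamma_0=\Gamma\cap H$ has finite index in $\Gamma$, so its Zariski closure contains $H$.

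By Lie's theorem, $[\Gamma_0,\Gamma_0]$ is unipotent. It is therefore cocompact in its real Zariski closure $H'$, which is connected [18, Theorem 2.1]. Zariski density gives $[H,H]\subset H'$, so $H/H'$ is a connected abelian Lie group. Divide it by its maximal compact subgroup to obtain a vector space. Let $\mathbb L^0\le H$ be the preimage of the linear span of the image of $\Gamma_0$. This closed connected group is normalized by $\Gamma$ and contains $\Gamma_0$ cocompactly. Take $\mathbb L=\Gamma\mathbb L^0$. ∎

This $\mathbb L$ is amenable, and it is unimodular because it contains a lattice. Choose a relatively compact Borel set $\Pi\ni e$ with $\mathbb L=\bigsqcup_{g\in\Gamma}g\Pi$, and normalize $\operatorname{vol}(\Pi)=1$.

Condition (3) holds. Indeed, $\overline\Pi K\subset E\Pi$ for some finite $E\subset\Gamma$. Since $\Gamma$ is amenable, some finite $\Phi_0$ has $|\Phi_0E|<(1+\delta)|\Phi_0|$, and we take $\Phi=\Phi_0\overline\Pi$.

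For a profile $u$ on $\Gamma$, let $\bar u$ equal $u(g)$ on the cell $g\Pi$.

**Lemma 4.2 (Discretization).** *There are a density $\omega$ as in Section 3.2 and a symmetric offset distribution $\mu$ with rational weights such that*
$$\|\overline{\mathcal F_\mu u}-\mathcal F_\omega\bar u\|_\infty\le\eta/2\qquad\text{for every }u:\Gamma\to[0,b].$$

*Proof.* Let $\delta>0$. Reiter's criterion for amenability gives a continuous, compactly supported probability density that changes by at most $\delta$ in $L^1$ under left translation by any $a\in\overline\Pi$. Let $\omega$ be the density of $s_1s_2^{-1}$ for two independent samples from it. Then $\omega$ is symmetric and has the same property. Define
$$\mu(g)=\int_\Pi\int_\Pi\omega(a^{-1}ga')\,da\,da' .$$
This is a symmetric offset distribution, and $A_\mu u(g)=\int_\Pi A\bar u(ga)\,da$.

If $u$ takes values in $[0,1]^m$, then $\|A\bar u(ga)-A\bar u(g)\|_\infty\le\delta$ for $a\in\Pi$. Hence $\|\overline{A_\mu u}-A\bar u\|_\infty\le2\delta$. A small symmetric perturbation makes the weights rational and leaves this error at most $3\delta$. Replacing the two averages in turn gives a total error of at most $3\delta L_f(1+L_Q)$, where $L_f$ and $L_Q$ are Lipschitz constants of $f$ and $Q$. Choose $\delta$ so that this is at most $\eta/2$. ∎

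### 4.2 Sliding the barrier

*Proof of Theorem 2.3.* Take $\omega$ and $\mu$ from Lemma 4.2 (discretization), and $\psi$ from Proposition 3.2 (compact barrier). Write $\psi_g(x)=\psi(g^{-1}x)$ for $g\in\mathbb L$. The function $\mathcal F_\omega\psi$ is continuous and is constant outside a compact set. By uniform continuity and left invariance, there is a symmetric neighborhood $\mathcal O$ of $e$ such that
$$\|\mathcal F_\omega\psi_{go}-\mathcal F_\omega\psi_g\|_\infty\le\eta/2\qquad(g\in\mathbb L,\ o\in\mathcal O).$$
If $\bar u\le\psi_g$ and $o\in\mathcal O$, the barrier inequality (4) gives
$$\overline{\mathcal F_\mu u}\le\min\{b,\mathcal F_\omega\psi_g+\tfrac\eta2\mathbf 1\}\le\min\{b,\mathcal F_\omega\psi_{go}+\eta\mathbf 1\}\le\psi_{go}.\tag{5}$$

Let $\Gamma_0=\Gamma\cap\mathbb L^0$, with left coset representatives $g_1,\dots,g_k$ in $\Gamma$. Shorten every position whose cell contains a point where some $\psi_{g_i}\ne b$. This set $S$ is finite, and $\bar u_0\le\psi_{g_i}$ for every $i$. Iterating (5) gives $\bar u_t\le\psi_g$ for all $g\in g_i\mathcal O^t$. Evaluating at $g$ shows that
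$$u_t(g)\le\alpha\qquad(g\in\Gamma\cap g_i\mathcal O^t).$$

The powers of $\mathcal O$ cover the connected group $\mathbb L^0$, so one of them contains a finite generating set of $\Gamma_0$. The word length of the finite-index subgroup $\Gamma_0$ is comparable to that of $\Gamma$. Thus $u_t(g)\le\alpha$ whenever $t\ge C_1(|g|+1)$, for some constant $C_1$.

One update has a finite dependence radius $\rho$. If $t\ge C_1(|g|+\rho j+1)$, every input to the next $j$ updates at $g$ is at most $\alpha$. The contraction (2) then gives $u_{t+j}(g)\le\theta^j\alpha$. ∎

### 4.3 Twisted tori

*Proof of Theorem 1.1.* By Theorem 2.3 and the comparison with quotients, it suffices to show that every element of $\mathcal T_n$ has a lift of word length $O(n)$. Each has a lift $(x,k)$ with $0\le k<n$ and $\|x\|=O(\lambda^n)$.

Write $x=x_++x_-$ in the eigenspaces of $B$ for $\lambda$ and $\lambda^{-1}$. Let $y_j\in\mathbb Z^2$ be a nearest lattice point to $B^{-j}x_+$. Then $y_j-By_{j+1}$ is bounded, and $y_j=0$ for some $j=O(n)$. With $\tau=(0,1)$,
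$$(y_j,0)=(y_j-By_{j+1},0)\,\tau\,(y_{j+1},0)\,\tau^{-1}.$$
Hence $(y_0,0)$ has length $O(n)$. The same argument with $B^{-1}$ treats a nearest lattice point to $x_-$. The two lattice points sum to $x$ up to a bounded error. ∎

**Remark 4.3 (Optimality of the order).** Suppose $T$ has a nonzero fixed point and $\mu$ has $k\ge2$ offsets. After $t$ iterations, at most $|S|k^{2t}$ positions depend on $S$. At every other position, $u_t$ is at least that fixed point. Decoding $V$ positions therefore needs $t\ge\log(V/|S|)/(2\log k)$. On an abelian group the count is at most $|S|(2t+1)^k$, so a power of $V$ is necessary. On the tori of [1] it is $O(t^d)$, so order $V^{1/d}$ is necessary.

## 5. A potential inequality and the absence of branching

Steps 3 and 4 prove Theorem 1.2. From now on the ensemble is regular.

### 5.1 Levels, node evolution, and potential

Positive fixed points of $T$ solve $\epsilon=x/Q(x)^p$. The derivative of $\log(x/Q(x)^p)$ with respect to $\log x$ is $1-pq/\sum_{j=0}^{q-1}(1-x)^{-j}$, which increases strictly from $1-p$ to $1$. Let $\epsilon_{\rm BP}$ be the minimum of $x/Q(x)^p$. For $\epsilon>\epsilon_{\rm BP}$ there are exactly two positive fixed points $x_-<x_*$, and $T(x)>x$ exactly between them. As $\epsilon$ grows, $x_-$ strictly decreases and $x_*$ increases.

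Put $\Delta=U(x_*)$. Since $U'=Q'(x)(x-T(x))$, we have $U\ge0$ exactly when $\Delta\ge0$. The quantity $\Delta$ is positive near $\epsilon_{\rm BP}$ and equals $1/d_c-1/d_v<0$ at $\epsilon=1$. Its derivative in $\epsilon$ is $-Q(x_*)^{p+1}/(p+1)$. Consequently $\Delta$ vanishes at $\epsilon_{\rm pot}$, and
$$0<\Delta\le\epsilon_{\rm pot}-\epsilon\qquad(\epsilon_{\rm BP}<\epsilon<\epsilon_{\rm pot}).\tag{6}$$

Fix $\epsilon_0\in(\epsilon_{\rm BP},\epsilon_{\rm pot})$ and a level $\gamma_{\rm V}$ strictly between the two positive fixed points at $\epsilon_0$. For sufficiently small $\kappa>0$,
$$\gamma_{\rm C}:=Q(\gamma_{\rm V}-\kappa),\qquad f(\gamma_{\rm C}-\kappa)\ge\gamma_{\rm V},\qquad 2\kappa<\min\{\gamma_{\rm V},\gamma_{\rm C}\}\tag{7}$$
hold for every $\epsilon\ge\epsilon_0$. Set $c_0=\epsilon_0(\kappa/2)^{q+1}$. These constants depend only on the degrees. Failure to decode persists when $\epsilon$ increases, so we assume $\epsilon_0\le\epsilon<\epsilon_{\rm pot}$ throughout.

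**Definition 5.1 (Node evolution).** The nodes are $X=\Gamma\times\{{\rm V},{\rm C}\}$. Give the edge between $(g,{\rm V})$ and $(gs,{\rm C})$ the weight $\mu(s)$. This defines a symmetric stochastic matrix $P$. At variable nodes put $(h,v^*,\gamma)=(f,x_*,\gamma_{\rm V})$, and at check nodes put $(h,v^*,\gamma)=(Q,Q(x_*),\gamma_{\rm C})$. The *evolution from* $\Sigma\subset X$ is zero on $\Sigma$ and elsewhere satisfies
$$v_0=v^*,\qquad v_{t+1}=h(Pv_t).$$
A node is *low* at time $t$ if $v_t<\gamma$ there.

The evolution decreases in $t$ and in $\Sigma$, and increases in $\epsilon$. By (7), a node outside $\Sigma$ becomes low only after one of its neighbors does.

If $(\mu,S)$ decodes $\Gamma$ and $\Sigma$ contains a left translate of $S\times\{{\rm V}\}$, then $v_t\to0$. To see this, translate so that $\Sigma\supset S\times\{{\rm V}\}$. The variable part $u$ of $\lim v_t$ satisfies $u\le u_0$ and $u\le\mathcal F_{\mu,S}u$, so it lies below every density-evolution iterate.

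Give an edge with variable value $a$ and check value $a'$ the potential
$$W(a,a')=\int_0^af^{-1}+\int_0^{a'}Q^{-1}-aa'.$$
Young's inequality gives
$$W(a,Q(x))\ge U(x),\quad\text{with equality exactly when }a=T(x).\tag{8}$$
On any bipartite graph with symmetric stochastic weights $P$, let $E(v)$ be the weighted sum of $W$ over the edges, with constants subtracted to make the sum finite. Suppose $v'\le v$ differ at finitely many nodes. Expanding the bilinear term gives
$$E(v)-E(v')\ \ge\ \sum_x\int_{v'(x)}^{v(x)}\bigl(h^{-1}(a)-Pv(x)\bigr)\,da.\tag{9}$$
The omitted term is $\frac12\langle v-v',P(v-v')\rangle\ge0$. In particular, lowering values to levels that are at least $h(Pv)$ does not increase $E$.

### 5.2 Slow fronts

Let $\Gamma_0\le\Gamma$ have index $\nu$, and let $\chi:\Gamma_0\to\mathbb Z$ be onto with kernel $N$. Choose $\tau$ with $\chi(\tau)=1$. The group $\Gamma_0$ acts freely on $X$ from the left. Choose representatives $o_1,\dots,o_{2\nu}$ of its orbits. Each node is uniquely
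$$a\tau^zo_i,\qquad a\in N,\quad z\in\mathbb Z.$$
We call $z$ its *height*. The nodes with given $(z,i)$ form a *fiber*. The matrix $P$ descends to a symmetric stochastic matrix $\bar P$ on the pairs $(z,i)$. It has finite range and is invariant under shifts of $z$.

**Lemma 5.2 (Slow fronts).** *Let $\phi_t(z,i)\ge0$ be nonincreasing in $t$ and nondecreasing in $z$. Suppose $\phi_0=v^*\mathbf 1_{z\ge1}$, and $\phi_{t+1}\ge h(\bar P\phi_t)$ wherever $z\ge1$. If*
$$h^{-1}(\phi_t(z_*,i))\ge\bar P\phi_t(z_*,i)+\kappa\tag{10}$$
*for some $t$ and $(z_*,i)$, then $c_0\le\nu\Delta+\sum_k\phi_t(1,k)$.*

*Proof.* By induction, each $\phi_s$ equals $v^*$ for large $z$. Normalize $E$ by subtracting $\Delta$ from $W$ on the edges whose variable end has $z\ge1$. Write $\phi=\phi_t$ and $w(z,k)=\phi(z+1,k)$. There are $\nu$ variable fibers at each height, so reindexing the sum gives
$$E(w)=E(\phi)+\nu\Delta.\tag{11}$$
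We lower $w$ to $\phi$ in three stages.

First put $y_*=\bar P\phi(z_*,i)$ and $a_*=h(y_*)$. For $z<z_*$, let $w'(z,i)$ be the median of $\phi(z,i)$, $a_*$ and $\phi(z+1,i)$. Elsewhere let $w'=w$. Then $\phi\le w'\le w$. The nondegenerate intervals $[w'(z,i),w(z,i)]$ tile $[a_*,\phi(z_*,i)]$. For $z<z_*$ we have $\bar Pw(z,i)=\bar P\phi(z+1,i)\le y_*$. Thus (9) and (10) give
$$E(w)-E(w')\ge\int_{a_*}^{\phi(z_*,i)}(h^{-1}(a)-y_*)\,da\ge\frac\kappa2\Bigl[h(y_*+\kappa)-h\bigl(y_*+\tfrac\kappa2\bigr)\Bigr]\ge c_0 .$$
For the last inequality, both $f$ and $Q$ increase by at least $\epsilon_0(\kappa/2)^q$ over any subinterval of $[0,1]$ of length $\kappa/2$.

Second, put $w''=\min\{w',\phi_0\}$. Only the values at $z=0$ change, and they are at most $\phi(1,k)$. The integrand in (9) is at least $-1$, so
$$E(w'')\le E(w')+\sum_k\phi(1,k).$$

Third, put $w_s=\min\{w'',\phi_s\}$ for $0\le s\le t$. Then $w_0=w''$ and $w_t=\phi$. Wherever $w_{s+1}<w_s$,
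$$w_{s+1}=\phi_{s+1}\ge h(\bar P\phi_s)\ge h(\bar Pw_s).$$
By (9), $E(\phi)\le E(w'')$. Combining the three stages with (11) proves the lemma. ∎

The bound does not involve the range or shape of $\mu$. This is why the converse holds for all offsets.

### 5.3 A front cannot branch

Suppose that $H_j$, $j\in\mathbb Z$, are increasing subgroups with
$$\bigcup_jH_j=N,\qquad \tau H_j\tau^{-1}=H_{j+1}.\tag{12}$$
Let $\Sigma_j$ consist of the nodes $a\tau^zo_i$ with $a\in H_j$ and $z\le0$. These sets increase to the half-space $\{z\le0\}$. For fixed $j$, the translates $\tau^k\Sigma_j$ increase to $X$.

**Proposition 5.3 (No branching).** *Suppose $\nu\Delta<c_0$ and the evolution from $\{z\le0\}$ tends to zero pointwise. For all sufficiently large $j$, the evolution from $\Sigma_j$ has the following property at every time: the low nodes of each fiber lie in a single $H_j$-orbit.*

*Proof.* Choose $0<\xi<\kappa$ with $\nu\Delta+2\nu\xi<c_0$. Choose $t_0$ such that the half-space evolution satisfies
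$$v_{t_0}(\tau o_i)\le\xi,\qquad Pv_{t_0}(o_i)\le\xi\qquad\text{for all }i.\tag{13}$$
By finite dependence, (13) also holds for the evolution from $\Sigma_j$ when $j$ is large. Take $j$ large enough also that every node within distance $t_0$ of some $o_i$ has its $N$-coordinate in $H=H_j$. From now on, $v_t$ is the evolution from $\Sigma_j$.

This evolution is $H$-invariant. It satisfies $v_t(\tau^{-1}x)\le v_t(x)$ because $\tau\Sigma_j\supset\Sigma_j$. Hence
$$Pv_t\le\xi\quad\text{on }\Sigma_j\qquad(t\ge t_0).\tag{14}$$
Let $\phi_t(z,i)$ be the infimum of $v_t$ over the fiber $(z,i)$. These profiles satisfy the monotonicity, initial and update conditions of Lemma 5.2 (slow fronts).

Since $\tau^zH\tau^{-z}\subset H$ for $z\le0$, every node within distance $t_0$ of $\Sigma_j$ has its $N$-coordinate in $H$. The asserted property therefore holds up to time $t_0$. Suppose it holds at some time $t\ge t_0$ and fails at time $t+1$. Then two nodes $g_1o_i$ and $g_2o_i$ of one fiber $(z_*,i)$ are low at time $t+1$, with $g_1,g_2\in\Gamma_0$ and $Hg_1\ne Hg_2$.

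Let $\gamma'$ be the level $\gamma$ of the opposite node type. Both nodes satisfy $Pv_t<\gamma'-\kappa$, by (7) outside $\Sigma_j$ and by (14) inside it. For $l=1,2$, let $Y_l$ be the set of neighbors $y$ of $o_i$ such that $g_ly$ is low at time $t$. Then
$$\sum_{y\in Y_l}P(o_i,y)\bigl(\gamma'-v_t(g_ly)\bigr)\ge\gamma'-Pv_t(g_lo_i)>\kappa.\tag{15}$$

Now take any node $go_i$ of this fiber, and choose $l$ with $Hg\ne Hg_l$. For $y\in Y_l$, the nodes $gy$ and $g_ly$ lie in the same fiber but in different $H$-orbits. The second is low at time $t$, so the first is not. Thus $v_t(gy)$ exceeds the infimum over its fiber by at least $\gamma'-v_t(g_ly)$. Summing and using (15) gives
$$Pv_t(go_i)\ge\bar P\phi_t(z_*,i)+\kappa\qquad\text{for every node }go_i\text{ of the fiber}.$$
By (14), the fiber does not meet $\Sigma_j$. All its nodes are therefore updated, and
$$\phi_t(z_*,i)\ge\phi_{t+1}(z_*,i)\ge h\bigl(\bar P\phi_t(z_*,i)+\kappa\bigr).$$
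This is (10). Lemma 5.2 and (13) give $c_0\le\nu\Delta+2\nu\xi$, a contradiction. ∎

*Proof of Theorem 1.2.* Write $\Gamma_0=\langle\tau,a_1,\dots,a_k\rangle$ with $a_i\in N$. For an interval $I$, let $N_I$ be generated by the elements $\tau^za_i\tau^{-z}$ with $z\in I$.

Suppose that $N_{(-\infty,0]}=N=N_{[0,\infty)}$. Then, for large $J$, the group $N_{[0,J]}$ contains $N_{\{-1\}}$ and $N_{\{J+1\}}$. It is therefore normalized by $\tau$ and equals $N$. This is impossible because $N$ is not finitely generated. After replacing $(\chi,\tau)$ by $(-\chi,\tau^{-1})$ if necessary, the groups $H_j=N_{(-\infty,j]}$ are proper subgroups of $N$ satisfying (12).

Take $c=\min\{c_0,\epsilon_{\rm pot}-\epsilon_0\}$ and $\epsilon_{\rm pot}-c/\nu<\epsilon<\epsilon_{\rm pot}$. By (6), $\nu\Delta<c_0$. Suppose $(\mu,S)$ decodes $\Gamma$. Each $\Sigma_j$ contains a translate of $S\times\{{\rm V}\}$, so the evolutions from $\Sigma_j$ and from the half-space tend to zero. Every node eventually becomes low. Each fiber contains at least two $H_j$-orbits, which contradicts Proposition 5.3 (no branching). ∎

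## 6. Linear groups and wrapped butterflies

Step 5 combines the obstruction to branching with an isoperimetric estimate.

### 6.1 Concentration of the offsets

For the evolution from $S\times\{{\rm V}\}$, let $Z_t,Z'_t\subset\Gamma$ be the positions of the low variable and check nodes at time $t$. Let $Z\subset X$ be the set of nodes that are eventually low.

By (8), the potential $W$ at $\epsilon_{\rm pot}$ is nonnegative and vanishes only at $(0,0)$ and $(x_*,Q(x_*))$. It therefore has a positive minimum $2c_1$ on the compact set where $(a-\gamma_{\rm V})(a'-\gamma_{\rm C})\le0$. Decreasing $\epsilon$ only increases $W$.

**Lemma 6.1 (Almost invariant low sets).** *Let $J\ge1$ satisfy $4J\Delta\le\kappa c_1$, and suppose $Z$ is infinite. There is a set $K\subset\operatorname{supp}\mu$ with $\mu(K)\ge1-\kappa$ such that, for infinitely many $t$,*
$$|Z_ta\,\triangle\,Z_t|\le|Z_t|/J\qquad\text{for all }a\in KK^{-1}.$$

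*Proof.* Let $E$ be the weighted sum of $W-\Delta$ over all edges. By (9), $E(v_t)\le E(v_0)<\infty$.

An edge with two low ends has $W-\Delta\ge-\Delta$. An edge with exactly one low end has $W-\Delta\ge c_1$. An edge with no low end has check value $Q(x)$ with $x\ge\gamma_{\rm V}-\kappa>x_-$, by (7). For such an edge, (8) gives $W\ge U(x)\ge\Delta$. Hence
$$c_1\sum_s\mu(s)\,|Z_ts\,\triangle\,Z'_t|\le\Delta|Z_t|+E(v_0).$$
Every low check has a low neighbor, so $|Z_t|\to\infty$. The right side is thus at most $2\Delta|Z_t|$ for large $t$. By Markov's inequality, the offsets with $|Z_ts\,\triangle\,Z'_t|\le|Z_t|/(2J)$ have mass at least $1-\kappa$. The same set $K$ of such offsets occurs for infinitely many $t$. The triangle inequality completes the proof. ∎

**Lemma 6.2 (An undecodable coset).** *On a finite or infinite group, suppose $\mu(K)\ge1-\kappa$, and let $\Lambda$ be generated by $KK^{-1}$. If some coset $g\Lambda$ misses $S$, then $(\mu,S)$ does not decode the group.*

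*Proof.* Fix $s_0\in K$. Each variable position in $g\Lambda$ sends weight at least $1-\kappa$ to the check positions in $g\Lambda s_0$, and conversely. By (7) and induction, these variable messages remain at least $\gamma_{\rm V}$ and these check messages remain at least $\gamma_{\rm C}$. ∎

### 6.2 Completion of the classification

We use Breuillard's uniform Tits alternative [16, Theorem 1.1]. For each $k$ there is an integer $J(k)$ with the following property. If $\mathcal S$ is a finite symmetric subset of $GL_k$ over any field and contains the identity, then either $\langle\mathcal S\rangle$ is virtually solvable or $\mathcal S^{J(k)}$ contains two elements that freely generate a nonabelian free group.

*Proof of Theorem 1.3.* Theorem 2.3 shows that condition 2 implies condition 1. For the converse, assume that $\Gamma$ is not virtually polycyclic.

*Case 1: $\Gamma\le GL_k$ is not virtually solvable.* Put $J=J(k)$, and take $\epsilon<\epsilon_{\rm pot}$ with $4J\Delta\le\kappa c_1$. Suppose $(\mu,S)$ decodes $\Gamma$. Then $Z$ is infinite, and Lemma 6.1 gives $K$ and a nonempty finite set $Z_t$. Every $a\in(KK^{-1})^J$ satisfies $|Z_ta\,\triangle\,Z_t|\le|Z_t|$, that is, $|Z_ta\cap Z_t|\ge|Z_t|/2$.

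Two such elements cannot freely generate a free group, since their edges inside $Z_t$ would form a forest with $|Z_t|$ vertices and at least $|Z_t|$ edges. Thus $\Lambda=\langle KK^{-1}\rangle$ is virtually solvable, and so has infinite index in $\Gamma$. Some coset misses $S$, which contradicts Lemma 6.2 (undecodable coset).

*Case 2: $\Gamma$ is metabelian, or is linear and virtually solvable.* Some subgroup $\Gamma_0$ of finite index has a nilpotent commutator subgroup $N_0$. In the linear case this is the Lie–Kolchin–Mal'cev theorem. Put $\mathcal A=\Gamma_0/N_0$ and $M=N_0/[N_0,N_0]$. Since $\mathcal A$ is finitely presented, $M$ is a finitely generated module over the Noetherian ring $\mathbb Z[\mathcal A]$. It is not finitely generated as a group. Otherwise the nilpotent group $N_0$ would be finitely generated, and $\Gamma_0$ would be polycyclic.

Some factor $R=\mathbb Z[\mathcal A]/\mathfrak p$ in a prime filtration of $M$ is therefore not finitely generated as a group. Hence the image $a\in R$ of some element of $\mathcal A$ is not integral over $\mathbb Z$. The fraction field of $R$ has a discrete valuation with $\operatorname{val}(a)<0$. To obtain it, use the degree valuation if $a$ is transcendental over the prime field, and a prime at which $a$ has a pole if $a$ is an algebraic number. Then extend to the finitely generated field.

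Restricting this valuation to $\mathcal A$ and rescaling gives a surjection $\chi:\Gamma_0\to\mathbb Z$. Suppose its kernel $N$ is finitely generated. Then $M$, and hence $R$, is a finitely generated module over the Noetherian ring $\mathbb Z[N/N_0]$. The valuation is nonnegative on the image of this ring, so it is bounded below on $R$. This contradicts $\operatorname{val}(a^j)\to-\infty$. Theorem 1.2 now shows that condition 1 fails. ∎

### 6.3 Wrapped butterflies

*Proof of Theorem 1.4.* Put $c'=\min\{c_0,\ \kappa c_1/32,\ \epsilon_{\rm pot}-\epsilon_0\}$, and choose
$$\epsilon_{\rm pot}-c'<\epsilon_1<\epsilon_2<\epsilon<\epsilon_{\rm pot}.$$
Let $Z$ be the eventually low set on $\Gamma_{\rm L}$ at the parameter $\epsilon_2$.

*Case 1: $Z$ is finite.* Let $u$ be the variable part of the limiting profile at $\epsilon_2$, and let $x_*=x_*(\epsilon_2)$. Homogeneous iteration from $(\gamma_{\rm V},\gamma_{\rm C})$ increases to $v^*$. By finite dependence, $u(g)\to x_*$ as $|g|\to\infty$. For small $\delta>0$, the profile $u'=\min\{u,x_*-\delta\}$ is therefore a positive constant outside a finite set.

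The update is Lipschitz and is proportional to the channel parameter. At the parameter $\epsilon$, it follows that
$$\mathcal F_{\mu,S}u'\ge(\epsilon/\epsilon_2)\bigl(u-O(\delta)\bigr).$$
The positive values of $u$ are bounded away from zero because $Z$ is finite. Thus $\mathcal F_{\mu,S}u'\ge u'$ for small $\delta$. The projection to $\mathcal B_n$ is injective on any fixed ball when $n$ is large. So $u'$ transfers to a nonzero profile on $\mathcal B_n$ that satisfies the same inequality and lies below $u_0$. Density evolution stays above it.

*Case 2: $Z$ is infinite.* Use the height $\chi:\Gamma_{\rm L}\to\mathbb Z$, with $\nu=1$. Its kernel consists of the lamp configurations. Let $H_j^+$ and $H_j^-$ be the configurations supported in $(-\infty,j]$ and in $[-j,\infty)$. We claim that, for large $j$, the nodes of $Z$ in each fiber lie in one $H_j^+$-orbit.

Suppose first that the heights in $Z$ are bounded above. Every node of $Z$ is joined to $S\times\{{\rm V}\}$ by a path in $Z$, and a step changes only lamps near the current height. All configurations occurring in $Z$ then lie in a single $H_j^+$.

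Suppose instead that the heights are unbounded above. The limit of the half-space evolution at $\epsilon_2$ is constant on fibers and nondecreasing in height. By comparison with a translate of $S$, it has low nodes at arbitrarily large heights. Its limit as $z\to+\infty$ is thus a homogeneous fixed point other than $v^*$, with variable value at most $x_-(\epsilon_2)$. Since $x_-(\epsilon_2)<x_-(\epsilon_1)$, the corresponding fixed point at $\epsilon_1$ is zero. Proposition 5.3 (no branching) therefore applies at $\epsilon_1$. Translate $\Sigma_j$ by a power of $\tau$ so that it contains $S\times\{{\rm V}\}$. Its eventually low set at $\epsilon_1$ contains $Z$, and the claim follows after increasing $j$.

The same argument applies to $H_j^-$ with the height reversed. Hence two nodes of $Z$ in one fiber differ by a configuration supported in $[-j,j]$. In particular, $Z$ meets each fiber in a finite set.

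Apply Lemma 6.1 at $\epsilon_2$ with $J=8$, and let $a,a'\in KK^{-1}$. For infinitely many $t$, at least half of the positions $g\in Z_t$ satisfy both $gaa'\in Z_t$ and $ga'a\in Z_t$. Such positions occur with $|\chi(g)|$ arbitrarily large. For each of them,
$$(gaa')(ga'a)^{-1}=g\,(aa'a^{-1}a'^{-1})\,g^{-1}$$
is supported in $[-j,j]$. Conjugation by $g$ shifts a configuration by $\chi(g)$, so the commutator is trivial. Thus $\Lambda=\langle KK^{-1}\rangle$ is abelian.

An abelian subgroup of $\mathcal B_n$ either lies in $\mathbb F_2^{\,n}$ or meets $\mathbb F_2^{\,n}$ in vectors fixed by a nontrivial rotation. Its index is therefore at least $\min\{n,2^{n/2}\}$. For large $n$, some coset of the image of $\Lambda$ misses the image of $S$. Lemma 6.2 (undecodable coset) shows that decoding fails. ∎

## 7. Discussion

Decoding from a bounded region does not require large balls to be almost flat. It is enough that the positions form a cocompact lattice in a virtually solvable Lie group with finitely many components. This allows exponential growth and gives the optimal order $\log V$. For regular codes, amenability alone is insufficient, and among linear and metabelian groups the construction covers every case in which saturation is possible.

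The results concern density evolution, with the ensemble and channel fixed before $V$ grows. The offset set and the shortened set may be very large, and we have not estimated them or the section sizes that finite codes would need. The converses use the scalar potential and are not proved for MN codes. It also remains open whether the equivalence in Theorem 1.3 holds for all finitely generated groups.
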